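# ON THE BEST RATE IN THE STRONG INVARIANCE PRINCIPLE FOR LEAST SQUARES WITH A GIVEN DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely one component of the least squares score can follow a Brownian motion of constant variance. The design is any fixed sequence whose empirical measures converge, and the sensitivity of the model is assumed not to vanish. To each regular rate $b(n)$, below $\sqrt n$ and above a limit set by the moments of the noise, we attach an explicit series. If it diverges, no coupling has error $o(b(n))$. If it converges, some coupling has error $O(b(n)\sqrt{\log\log n})$. The series involves a weighted Horton–Strahler number of the design, and an example shows that the sizes of the local discrepancies cannot replace this number. For rates of polynomial growth, the test extends to the estimator of a scalar parameter in a smooth, correctly specified model.

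**Key words:** least squares identification, experimental design, strong invariance principle, Horton–Strahler number.

## 1. Introduction

Coefficients of differential equations are commonly fitted by least squares to noisy measurements, taken along a sequence of points called the design. The estimation error is driven by the score, a weighted sum of the noise. Yin and Fitzpatrick (1992, Theorem 4.2) state that each component of the score stays within $O(n^{1/2-\varpi})$ of a Brownian motion, for $\varpi<\delta/588$, when the noise has $2+\delta$ moments. They require no rate of convergence for the empirical measures of the design.

The best possible error turns out to depend delicately on the design. Take $-u''=q$ on $(0,1)$, with $u(0)=u(1)=0$ and sensors in $[1/8,1/2]$. Let $v_i$ be the variance of the $i$-th term of the score, normalized to have long run average one.

EXAMPLE 1. Let the sensors drift so that $v_i=1+1/\log(i+8)$. With Gaussian noise, no Brownian motion of constant variance approximates the score within $O(n^\gamma)$, for any $\gamma<1/2$. The quoted theorem therefore needs a further hypothesis.

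EXAMPLE 2. Draw the sensors independently from a fixed law. If the noise has $2+\delta$ moments, almost every resulting design admits the error $O(n^\gamma)$ for each $\gamma>1/(2+\delta)$.

EXAMPLE 3. For each $0\le\gamma<1/2$ there are two designs with identical $|v_i-1|$, whose partial sums of $v_i-1$ have comparable oscillations on every interval. With Gaussian noise, the best error for the first has exact order $n^\gamma\log n$. The second admits $O(n^\gamma\sqrt{\log n\,\log\log n})$.

The optimal approximations of Komlós, Major and Tusnády (1976) were extended to unequal variances by Sakhanenko (1985), and to nonstationary time series by Bonnerjee, Karmakar and Wu (2024). These extensions run the Brownian motion on the clock $v_1+\dots+v_n$. Simply replacing that clock by $n$ costs about $n^{1/4}$ in Example 2.

The closest work known to us is Li and Wu (2026), which gives series tests for stationary linear processes. They correct large errors in Haar coordinates at a cost in total variation, and obtain lower bounds from statistics of disjoint intervals. Our Lemmas 4.4 and 3.3 serve the same two purposes. Konakov, Kucher and Mammen (2026) also use total variation, on a coarse grid, to couple perturbed diffusions.

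A general design is not stationary, and its irregularities at different scales may or may not add up. We show that a weighted version of the branching order of Strahler (1952) measures this accumulation. Theorems 3.4 and 4.7 then determine the best error for each design with nonvanishing sensitivity, within a factor $\sqrt{\log\log n}$, over the range of rates specified in Section 2. We do not prove that this remaining factor is needed.

Section 2 defines the series. The lower bound is proved in Section 3 and the coupling is obtained in Section 4. Section 5 treats the estimator and verifies the examples.

Below, $K$ and $c$ are positive constants that may vary between occurrences, and "w.p.1" abbreviates "with probability one". We write $W$ for a standard Brownian motion, $\operatorname{osc}_I D=\max_I D-\min_I D$, and $\operatorname{clip}_a(y)=\max(-a,\min(y,a))$.

## 2. The least squares problem and the design series

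We observe $y_i=g(x_i)+\varepsilon_i$ at deterministic points of a compact set $\mathcal X$, and fit an exactly computed model $f(x,q)$. Let $\dot f(x)$ be one component of $\partial f(x,q^*)/\partial q$, where $q^*$ is the true parameter.

A *rate* is a positive nondecreasing sequence $b$ with $b(2n)\le 2b(n)$ and $\sum_n b(n)^2/n^2<\infty$. We fix a rate and assume the following.

**(A1)** The $\varepsilon_i$ are i.i.d., with mean zero and variance $\sigma^2\in(0,\infty)$.

**(A2)** The function $\dot f$ is continuous and has no zero in $\mathcal X$.

**(A3)** The empirical measures of $\{x_i\}$ converge weakly to a measure $\mu$.

**(A4)** Either the noise is Gaussian, or $E|\varepsilon_1|^{2+\delta}<\infty$ and $\sum_n b(n)^{-2-\delta}<\infty$ for some $\delta>0$.

Put $V=\sigma^2\int\dot f^2d\mu$ and
$$S_n=V^{-1/2}\sum_{i\le n}\dot f(x_i)\varepsilon_i,\qquad v_i=\frac{\sigma^2\dot f(x_i)^2}{V},\qquad D(t)=\sum_{i\le t}(v_i-1).$$
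Times are nonnegative integers. By (A2), there is $K_0$ such that
$$1/K_0\le v_i\le K_0.\tag{2.1}$$

We define certain finite sets of times, called *trees*, recursively. A single point is a tree of order zero. Suppose that $T_1,T_2$ are trees, and that the gap $\min T_2-\max T_1$ is positive and at least as large as both their diameters. Then $T=T_1\cup T_2$ is a tree, with weight and order
$$\omega(T)=\frac{\operatorname{dist}(\operatorname{conv}D(T_1),\operatorname{conv}D(T_2))}{\sqrt{\operatorname{diam}T}},\qquad \operatorname{ord}T=\omega(T)+\min_{i=1,2}\operatorname{ord}T_i.$$
The *subtrees* of $T$ are $T$ and the subtrees of $T_1,T_2$. Thus $\operatorname{ord}T$ is the minimum, over $t\in T$, of the total weight of the subtrees containing $t$. Diameters at least halve at each step down.

A *site* is a pair $\nu=(k,p)$, where the level $k$ is a nonnegative integer and $p$ is a positive multiple of $2^k$. It is *regular* if $p\ge2^{k+5}$. It belongs to *epoch* $j$ if $2^j\le p<2^{j+1}$. Its window is $I_\nu=\{t\ge0:|t-p|\le2^{k+4}\}$. Define
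$$d_\nu=2^{-k/2}\operatorname{osc}_{I_\nu}D,\qquad h_\nu=\max_{T\subset I_\nu}\operatorname{ord}T,\qquad \lambda_\nu=2^{-k}b(p)^2.$$
We call $d_\nu$ the local discrepancy and $h_\nu$ the Strahler number. Two-point trees show that
$$|D(t)-D(s)|\le h_\nu|t-s|^{1/2},\qquad s,t\in I_\nu.\tag{2.2}$$
With $e^{-\infty}=0$, the *design series* is
$$\Sigma(b)=\sum_{\nu\ \rm regular}\lambda_\nu\Big[\mathbf 1\{h_\nu>b(p)\}+\exp\big(-b(p)^2/d_\nu^2\big)\Big].\tag{2.3}$$

We need two known results.

**Proposition 2.1.** (Sakhanenko, 1985) *Let $a>2$. Independent centered $\xi_1,\dots,\xi_N$ with finite $a$-th moments can be coupled with independent centered Gaussian variables $\xi_i'$ of the same variances so that*
$$E\max_{n\le N}\Big|\sum_{i\le n}(\xi_i-\xi_i')\Big|^a\le K_a\sum_{i\le N} E|\xi_i|^a.$$

**Proposition 2.2.** (Goldstein, 1979) *Two real random sequences whose laws agree on the tail $\sigma$-field can be coupled so that they eventually coincide w.p.1.*

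Let $G$ be a centered Gaussian walk with step variances $v_i$. For non-Gaussian noise, apply Proposition 2.1 with $a=2+\delta$ on each block $\{n:2^m\le b(n)<2^{m+1}\}$. By (A4), the block errors $\Delta_m$ satisfy $\sum_mE(2^{-m}\Delta_m)^a<\infty$. In either case of (A4), therefore, some coupling gives
$$S_n-G_n=o(b(n))\quad\text{w.p.1}.\tag{2.4}$$

Couplings with a common marginal can be glued (Berkes and Philipp, 1979, Lemma A1). It thus suffices to prove Theorems 3.4 and 4.7 for $G$. Their proofs use no property of the variances except (2.1).

## 3. A lower bound

Let $X=X^\theta$, $0\le\theta\le1$, be a centered Gaussian walk with step variances $1+\theta(v_i-1)$. It interpolates between $W$ and $G$. In this section, constants depend only on $K_0$.

**Lemma 3.1.** *Let $\Phi$ be the distribution function of the maximum of a finite centered Gaussian walk, including its starting point zero. Then $\Phi(x)/x$ is nonincreasing for $x>0$.*

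*Proof.* We use the variation diminishing property of the Gaussian kernel, and induct on the number of steps. With no steps, $\Phi(x)=1$ for $x>0$. Otherwise $\Phi(x)=E\Phi_1(x-\xi)$ for $x>0$, where $\xi\sim N(0,s)$ is the first step and $\Phi_1$ corresponds to the remaining walk.

For $a>0$, the function $u(z)=\Phi_1(z)-az$ is nonnegative to the left of some $z_0$ and nonpositive to its right. The sign of $\Phi(x)-ax=Eu(x-\xi)$ is that of
$$\int u(z)e^{(z-z_0)x/s}e^{-z^2/(2s)}dz,$$
which is nonincreasing in $x$. Hence $\Phi(x)\le ax$ implies $\Phi(x')\le ax'$ for $x'>x$. ∎

**Lemma 3.2.** *Every tree $T$ has a subset $T'$ such that $F(x)=\max_{t\in T'}x_t-x_{\min T'}$ satisfies*
$$|EF(G)-EF(W)|\ge c\operatorname{ord}T.$$

*Proof.* We first find trees $T^+,T^-\subset T$, on which $D$ is respectively nondecreasing and nonincreasing, with $\operatorname{ord}T^++\operatorname{ord}T^-\ge\operatorname{ord}T$. Argue by induction. If $\omega(T)=0$, use the pair for $T_1$. If $D(T_1)$ lies below $D(T_2)$, take $T^+=T_1^+\cup T_2^+$ and $T^-=T_i^-$, where $i$ minimizes $\operatorname{ord}T_i^+$. This works because $\omega(T^+)\ge\omega(T)$. The remaining case is symmetric.

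We may thus assume that $D$ is monotone on $T$ and take $T'=T$. We treat the nondecreasing case; the other only changes the sign of (3.1) below.

Let $A$ be a subtree of diameter $L>0$, with central gap $(u,u')$. The increment $\xi=X_{u'}-X_u$ has variance between $cL$ and $KL$. The derivative of this variance in $\theta$ is $\omega(A)\sqrt L$. Let $\varphi_A$ be the density of $\xi$, and put
$$M_A^-=\max_{t\in T,\,t\le u}(X_t-X_u),\qquad M_A^+=\max_{t\in T,\,t\ge u'}(X_t-X_{u'}).$$
Then $F(X)$ depends on $\xi$ only through the summand $\max(M_A^-,\xi+M_A^+)$. Differentiating in each gap variance, as in the Sudakov–Fernique argument, gives
$$\frac d{d\theta}EF(X)=\frac12\sum_A\omega(A)\sqrt{\operatorname{diam}A}\;E\varphi_A(M_A^--M_A^+).\tag{3.1}$$

Define $O^-$ and $O^+$ like $M_A^-$ and $M_A^+$, with $\min A$ and $\max A$ in place of $u$ and $u'$. Let $\Phi^\pm$ be their distribution functions, and let $H=\operatorname{osc}_AX$. The variables $O^-,O^+,H$ are independent, and $EH^2\le KL$.

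Let $P_A$ be the probability that the maximum over $T$ is attained in $A$. On that event $O^\pm\le H$. By Lemma 3.1,
$$P_A\le E(1+H/\sqrt L)^2\,\Phi^-(\sqrt L)\Phi^+(\sqrt L)\le K\Phi^-(\sqrt L)\Phi^+(\sqrt L).$$
Also $0\le M_A^\pm\le H+O^\pm$. Restricting to the event $\{H\le K\sqrt L,\ O^\pm\le\sqrt L\}$ gives
$$\sqrt L\,E\varphi_A(M_A^--M_A^+)\ge c\,\Phi^-(\sqrt L)\Phi^+(\sqrt L)\ge cP_A.$$
So (3.1) is at least $c\sum_A\omega(A)P_A\ge c\operatorname{ord}T$. Integrate over $\theta$. ∎

**Lemma 3.3.** *Let $\{\xi_l\}$ and $\{\xi_l'\}$ each consist of independent variables, with arbitrary dependence between the two sequences. Suppose that $E\xi_l-E\xi'_l\ge\Delta_l>0$, that both variances are at most $s_l$, and that $\sum\Delta_l^2/s_l=\infty$. Then $\xi_l>\xi_l'$ infinitely often w.p.1.*

*Proof.* Put $a_n=\sum_{l\le n}\Delta_l^2/s_l$. The sum $\sum_{l\le n}(\Delta_l/s_l)(\xi_l-\xi_l')$ has mean at least $a_n$ and standard deviation at most $2\sqrt{a_n}$. It tends to infinity in probability, and hence w.p.1 along a subsequence. ∎

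**Theorem 3.4.** *Assume* (A1)–(A4) *and $\Sigma(b)=\infty$. Under every coupling of $S$ and $W$,*
$$\limsup_n|S_n-W(n)|/b(n)\ge c\quad\text{w.p.1},$$
*where $c>0$ depends only on $K_0$.*

*Proof.* Any family of regular sites has a subfamily with disjoint windows that retains a fixed fraction of the sum of the $\lambda_\nu$. To obtain it, select disjoint windows greedily, in increasing order of level. Every window meets a selected one of no higher level. A selected window $(k',p')$ meets at most $K$ windows at each level $k\ge k'$, and for these $b(p)\le4b(p')$. Summing over $k$ proves the assertion.

Suppose first that $\sum\lambda_\nu\mathbf 1\{h_\nu>b(p)\}=\infty$, and select disjoint windows from this sum. On each, Lemma 3.2 gives a functional $F_\nu$ such that, after a possible change of sign,
$$EF_\nu(G)-EF_\nu(W)\ge2cb(p).$$
Both variances are at most $K2^k$, by Doob's inequality. By Lemma 3.3, $F_\nu(G)>F_\nu(W)+cb(p)$ infinitely often. Each $F_\nu$ is 2-Lipschitz for the maximum norm on $I_\nu\subset[p/2,3p/2]$, so the conclusion follows.

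Now suppose that the exponential part of (2.3) diverges. Put a site in class $u=1$ if $d_\nu>b(p)$, and in class $u\in\{2,4,8,\dots\}$ if $b(p)/u<d_\nu\le2b(p)/u$. Its term is at most $K\lambda_\nu e^{-u^2/4}$. In each epoch, keep only the class that maximizes $e^{-u^2/5}\sum\lambda_\nu$. Then restrict the epochs to a suitable residue class modulo 3, and select disjoint windows in each. We obtain disjoint windows with
$$\sum\lambda_\nu e^{-u^2/5}=\infty.$$

In each window choose $s<t$ with $|D(t)-D(s)|>2^{k/2}b(p)/u$. Let $Y_1,Y_2$ be the increments of $G$ and $W$ over $(s,t]$, labelled so that their standard deviations satisfy $\sigma_1>\sigma_2$. Passing to a subfamily, we may assume that $Y_1$ always comes from the same process. We have $\sigma_1-\sigma_2\ge8c_1b(p)/u$ for a constant $c_1>0$. Set
$$\xi=\mathbf 1\{Y_1>u\sigma_1/4\},\qquad \xi'=\mathbf 1\{Y_2>u\sigma_2/4+c_1b(p)\}.$$
Since $\sigma_2\le K2^{k/2}$ and $b(p)/u<d_\nu\le K2^{k/2}$,
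$$E\xi-E\xi'\ge c\,u^{-1}\lambda_\nu^{1/2}e^{-(u/4+1)^2/2}\ge c\big(\lambda_\nu e^{-u^2/5}\big)^{1/2}.$$
Lemma 3.3, with $s_l=1$, gives $\xi>\xi'$ infinitely often. Each such occurrence forces $Y_1-Y_2>c_1b(p)$. ∎

## 4. A strong invariance theorem

Assume now that $\Sigma(b)<\infty$. Constants may depend on the design and on $b$, but not on $\theta$, the epoch, or the test function $F$.

Call a site *good* if it is regular and $h_\nu\le b(p)$, and *bad* otherwise. There are fewer than 32 irregular sites per level. The definition of a rate therefore gives $\sum_{\rm bad}\lambda_\nu<\infty$.

We first approximate $D$ on each dyadic grid. The values are taken from nearby trees of high order.

**Lemma 4.1.** *There are functions $D_k$ on the nonnegative multiples of $2^k$, with $D_0=D$ and $D_k(0)=0$, such that the numbers*
$$w_\nu=2^{-k/2}\max\{|D_k(p)-D_{k+1}(p')|:\ p'\in2^{k+1}\mathbb Z,\ |p'-p|\le2^k\}$$
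*satisfy $w_\nu\le d_\nu$ and, for every $t\geq1$,*
$$\sum_{\nu\ {\rm good},\ |p-t|\le2^k}w_\nu\le Kb(t).\tag{4.1}$$

*Proof.* Define
$$R_k(t)=\max\Big\{\operatorname{ord}T-\tfrac1{16}2^{-k/2}\operatorname{osc}_TD:\ T\subset[t-2^{k+1},t+2^{k+1}]\Big\}.$$
This is nonnegative and nondecreasing in $k$. For $k\ge1$ and $p>0$, let $D_k(p)$ be the value of $D$ at a point of a tree attaining $R_k(p)$. Clearly $w_\nu\le d_\nu$.

Let $\nu$ be regular, with $k\ge1$ and $|p-t|\le2^k$. Put $r=R_{k+2}(t)-R_{k-1}(t)$. We claim that $w_\nu\le Kr$.

Let $T,T'$ be the trees chosen for $D_k(p)$ and $D_{k+1}(p')$, and let $s,s'$ be the chosen points. Both trees compete in $R_{k+2}(t)$, with a smaller penalty. Both $R_k(p)$ and $R_{k+1}(p')$ are at least $R_{k-1}(t)$. Consequently,
$$o:=\operatorname{osc}_TD+\operatorname{osc}_{T'}D\le K2^{k/2}r.$$
It remains to bound $\Delta=|D(s)-D(s')|$ when $\Delta>28o$.

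Put $L=|s-s'|\le2^{k+4}$. Take the largest subtrees of $T,T'$ that contain $s,s'$ respectively and have diameter at most $L/3$. The weights of their ancestors are bounded by a geometric series, so each order decreases by at most $6o/\sqrt L$. The union of these two subtrees is a tree of diameter at most $5L/3$. Its order is at least
$$R_{k-1}(t)+\frac{\frac34(\Delta-o)-6o}{\sqrt L}\ge R_{k-1}(t)+\tfrac18 2^{-k/2}\Delta.$$
The oscillation of $D$ on it is at most $2\Delta$, so its penalty in $R_{k+2}(t)$ is at most $2^{-k/2}\Delta/16$. Thus $2^{-k/2}\Delta\le16r$, which proves the claim.

There are at most three sites per level in (4.1), and level zero contributes at most $K$. Let $\nu^*=(k^*,p^*)$ have the highest level in that sum. Telescoping bounds the sum by
$$K+KR_{k^*+2}(t)\le K+Kh_{\nu^*}\le Kb(t).\qquad∎$$

**Lemma 4.2.** $\sum_{\rm bad}2^{-k}d_\nu^2<\infty$.

*Proof.* Partition the positive integers into the maximal cells $J=(p-2^k,p]$ with $(k,p)$ good, and the remaining unit cells. Let $b_J$ be the value of $b$ at the right end of $J$. Either $J$ or its dyadic parent corresponds to a bad site, so $\sum_Jb_J^2/|J|<\infty$. By (2.1) and (2.2), $|D(t)-D(s)|\le Kb_J|t-s|^{1/2}$ on the closure of $J$.

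Let $\nu=(k,p)$ be bad. Its window meets at most $K$ cells longer than $2^k$, and these have $b_J\le Kb(p)$. The other cells that it meets have total length at most $K2^k$. The Cauchy–Schwarz inequality gives
$$d_\nu^2\le Kb(p)^2+K\sum_{J\cap I_\nu\ne\emptyset,\ |J|\le2^k}b_J^2.$$
Multiply by $2^{-k}$ and sum. Each $J$ occurs at most $K$ times at each level with $2^k\ge|J|$, so the result is finite. ∎

Fix $\theta$, and write $X=X^\theta$. For an interval $J$, let $X(J)$ be the increment over $J$ and $\tau(J)$ its variance. Define the ramp $\rho_J(t)=\tau(J\cap(0,t])/\tau(J)$.

For a site $\nu$, let $J^-=(p-2^k,p]$ and $J^+=(p,p+2^k]$, and define the hat function $\phi_\nu=\rho_{J^-}-\rho_{J^+}$. The hats of level $k$ sum to one on $[2^k,\infty)$.

Test functions $F$ depend on finitely many coordinates, are smooth with bounded derivatives, and satisfy $|F|\le1$. For a possibly random function $U$ of time, put
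$$m_t=\frac{\partial F}{\partial x_t}(X),\qquad \partial_UF=\sum_tU(t)m_t,\qquad [U]=E\,\partial_UF.$$

**Lemma 4.3.** *There are variables $Y_\nu=\alpha_\nu X(J^-)+\alpha'_\nu X(J^+)$, with deterministic coefficients $|\alpha_\nu|,|\alpha'_\nu|\le K2^{-k/2}w_\nu$, such that*
$$2\frac d{d\theta}EF(X^\theta)=\sum_\nu[Y_\nu\phi_\nu],$$
*the sum being taken in increasing order of level.*

*Proof.* For a function $u$ on the level-$k$ grid, set $\mathcal L_ku=\sum_J(\Delta_Ju)\partial_{\rho_J}^2$. Here $J$ runs over the dyadic cells of length $2^k$, and $\Delta_Ju$ is the increment of $u$. By the heat equation, the left side equals $E(\mathcal L_0D)F$.

Extend $D_{k+1}$ to a function $\tilde D_{k+1}$ on the level-$k$ grid, by linear interpolation in the clock $\tau$. Put $\gamma_\nu=D_k(p)-\tilde D_{k+1}(p)$. Summation by parts gives
$$\mathcal L_k(D_k-\tilde D_{k+1})=\sum_p\gamma_\nu\,\partial_{\rho_{J^-}+\rho_{J^+}}\partial_{\phi_\nu}.$$
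If $p/2^k$ is odd, then $J=J^-\cup J^+$ is a dyadic cell. Moreover $\rho_J=\pi_\nu\rho_{J^-}+(1-\pi_\nu)\rho_{J^+}$, with $\pi_\nu=\tau(J^-)/\tau(J)$. Hence
$$\mathcal L_k\tilde D_{k+1}-\mathcal L_{k+1}D_{k+1}=\sum_{p/2^k\ \rm odd}\pi_\nu(1-\pi_\nu)(\Delta_JD_{k+1})\,\partial^2_{\phi_\nu}.$$

All coefficients in these two sums are at most $2^{k/2}w_\nu$ in absolute value. Integrate by parts once in each term, using $E\partial_{\rho_J}H=E\big(HX(J)\big)/\tau(J)$, and sum over $k$. The remainder $E(\mathcal L_kD_k)F$ tends to zero. Indeed, for large $k$ only the first cell matters; its coefficient is $O(2^k)$, and its ramp is $O(2^{-k})$ on the coordinates of $F$. ∎

The form of $Y_\nu$ implies
$$|\operatorname{Cov}(Y_\nu,Y_{\nu'})|\le Kw_\nu w_{\nu'}2^{-|k-k'|/2}.\tag{4.2}$$
Let $\nabla$ denote the gradient with respect to the standardized steps of $X$.

**Lemma 4.4.** *For finitely many functions $\eta_\nu$ in the Gaussian Sobolev space $W^{1,2}$,*
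$$\Big|\sum_\nu[\eta_\nu\phi_\nu]\Big|^2\le K\sum_\nu2^{-k}E(\eta_\nu^2+|\nabla\eta_\nu|^2).$$

*Proof.* Let $e_\nu$ represent the direction $\phi_\nu$ in the standardized coordinates. For $k\le k'$, the product $\langle e_\nu,e_{\nu'}\rangle$ is the difference between the $\tau$-slopes of $\phi_{\nu'}$ on the two sides of $p$. It is $O(2^{-k'})$, and it vanishes unless $p\in\{p',p'\pm2^{k'}\}$. So the Gram matrix of the vectors $2^{k/2}e_\nu$ has bounded absolute row sums.

For $Z=\sum\eta_\nu e_\nu$, it follows that $E(|Z|^2+\|\nabla Z\|_{HS}^2)$ is bounded by the right side. This expectation also bounds the second moment of the Gaussian divergence of $Z$. Integrate by parts and use $|F|\le1$. ∎

The next lemma is the main estimate. Inequality (4.1) controls the ordinary values of the $Y_\nu$, but rare large values could still pile up over many scales. We add corrections that make these rare displacements point toward zero.

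**Lemma 4.5.** *Let $\beta(t)=b(t)\sqrt{\log\log(t+16)}$. If a test function satisfies*
$$\sum_t\beta(t)\,|\partial F/\partial x_t|\le1\quad\text{everywhere},\tag{4.3}$$
*then $\big|\frac d{d\theta}EF(X^\theta)\big|\le K$.*

*Proof.* We bound the sum in Lemma 4.3. By Lemmas 4.2 and 4.4, the bad sites contribute at most $K$. So do the sites of any fixed number of initial epochs.

Consider the good sites of a large epoch $j$. Put
$$\ell=\lceil8\log_2j\rceil,\qquad \Lambda=2^\ell,\qquad B=Cb(2^j)\sqrt\ell,\qquad E_j=[2^{j-1},2^{j+2}],$$
where $C$ is a large constant. Then $B\le K\beta$ on $E_j$.

Call a function *harmless* if it vanishes off $E_j$ and is bounded by $KB$. By (4.3), a bounded number of harmless functions per epoch contribute at most $K$ over all epochs together.

Let *group* $g$ consist of the good sites of the epoch with $g\ell\le k<(g+1)\ell$. There are at most $j$ groups.

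*Step 1: removing extreme values.* Let $H_\nu=\sum|Y_{\nu'}|$, summed over the sites $\nu'$ of the same group with $k'\ge k$ and $|p'-p|\le2^{k'}$. Set $\chi_\nu=\min\{1,(2-H_\nu/B)_+\}$. For each group and each $t$,
$$\sum_\nu\chi_\nu|Y_\nu|\phi_\nu(t)\le2B.\tag{4.4}$$
Indeed, take the lowest-level nonzero term. Its $H_\nu$ is less than $2B$ and includes the $|Y_{\nu'}|$ of every nonzero term.

We apply Lemma 4.4 to $\eta_\nu=(1-\chi_\nu)Y_\nu$. Let $\bar\nu=(\bar k,\bar p)$ maximize $w_{\nu'}$ among the sites in $H_\nu$. By (4.1) and (4.2),
$$EH_\nu\le Kb(2^j),\qquad |\nabla H_\nu|^2\le K\sum w_{\nu'}^2\le K\min\{b(2^j)^2,\ \ell d_{\bar\nu}^2\}.$$
For large $C$, Gaussian concentration yields
$$E(\eta_\nu^2+|\nabla\eta_\nu|^2)\le Kb(2^j)^2P(H_\nu\ge B)^{1/2}\le K8^{-\ell}b(\bar p)^2e^{-b(\bar p)^2/d_{\bar\nu}^2}.$$
The sites that share a given $\bar\nu$ satisfy $\sum2^{-k}\le K4^\ell2^{-\bar k}$. Since $\Sigma(b)<\infty$, the terms $[\eta_\nu\phi_\nu]$ of all epochs together contribute at most $K$.

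*Step 2: removing ordinary values.* Put $Y_\nu^0=\operatorname{clip}_{C\sqrt\ell\,w_\nu}(Y_\nu)$. By (4.1), $\sum\chi_\nu Y_\nu^0\phi_\nu$ is harmless. What remains of group $g$ is
$$\Gamma_g(X)=\sum_\nu\chi_\nu(Y_\nu-Y_\nu^0)\phi_\nu,$$
and $|\Gamma_g|\le2B$ by (4.4). Write
$$L_0=\Lambda^g,\qquad L_1=\Lambda^{g+3},\qquad L_2=\Lambda^{g+4}.$$
At most four groups have $L_2>2^{j-4}$. They are harmless, and we discard them.

The value $\Gamma_g(x)(t)$ depends only on increments of $x$ between points of the $L_0$-grid within distance $3\Lambda L_0$ of $t$. A coefficient of level $k$ is bounded by $2B$, and is $KB2^{-k/2}$-Lipschitz in $x$ for the maximum norm. Summing over levels, we find that $\Gamma_g$ has Lipschitz constants
$$KB/L_0\ \text{ in }t,\qquad KB/\sqrt{L_0}\ \text{ in }x.\tag{4.5}$$

Let $X^\circ$ be $X$ minus its $\tau$-linear interpolation on the $L_1$-grid. It consists of independent bridges, which are independent of the grid values. Put $\Gamma_g^\circ=\Gamma_g(X^\circ)$. The largest slope of the interpolation on $E_j$ has mean at most $K\sqrt{j/L_1}$. By locality and (4.5),
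$$E\max_t|\Gamma_g(X)-\Gamma_g^\circ|\le KB\sqrt{j/\Lambda}.$$
Since $\Lambda\ge j^8$, replacing every $\Gamma_g(X)$ by $\Gamma_g^\circ$ costs $O(j^{-2})$ in this epoch.

*Step 3: the correction.* Let $\psi_y$ be the hat of the $L_2$-grid centered at $y$, and let $Z_y$ be the maximum of $|\Gamma_g^\circ|$ on its support. We need only those $y$ for which $Z_y$ is not identically zero. Their $2L_2$-neighborhoods lie in $E_j$.

We have $|\Gamma_g^\circ|\le\sum_y\psi_yZ_y\le2B$. Each $Y_\nu(X^\circ)$ is centered Gaussian with variance at most $Kw_\nu^2$. For large $C$, therefore,
$$EZ_y\le2B\cdot K\Lambda^4e^{-cC^2\ell}\le B/\Lambda.$$

Starting from zero above the highest remaining group, define downward in $g$
$$U_g=U_{g+5}+\Gamma_g^\circ-\sum_y\kappa_y(Z_y-EZ_y)\psi_y,\qquad \kappa_y=\operatorname{clip}_1\big(U_{g+5}(y)/B\big).$$
By induction, $U_g$ depends only on the values of $X$ on the $L_0$-grid, and it satisfies bounds of the form (4.5). For the latter, one step multiplies the previous Lipschitz constants by at most 3 and adds terms of the size (4.5), whereas $L_0$ decreases by the factor $\Lambda^5$. In particular, $U_{g+5}$ varies by at most $KB/\Lambda\le B$ on the support of $\psi_y$.

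If $U_{g+5}(t)\ge2B$, then $\kappa_y=1$ whenever $\psi_y(t)>0$. In that case
$$-2B\le U_g(t)\le U_{g+5}(t)+B/\Lambda.$$
The case $U_{g+5}(t)\le-2B$ is symmetric. Otherwise $|U_g(t)|\le6B$. Thus $|U_g|\le7B$ for all $g$, and $U_0,\dots,U_4$ are harmless.

*Step 4: the cost of the correction.* It remains to bound the terms $[\kappa_y(Z_y-EZ_y)\psi_y]$. Obtain $\tilde X$ from $X$ by independently resampling the bridges within distance $2L_2$ of $y$. Then $Z_y$ is independent of $\tilde X$, and $\kappa_y$ is the same for both paths. Also, a shift along $\psi_y$ leaves $X^\circ$, and hence $Z_y$, unchanged. Integration by parts along $\psi_y$ gives
$$\begin{aligned}[\kappa_y(Z_y-EZ_y)\psi_y]&=E\Big(\kappa_yZ_y\big(\partial_{\psi_y}F(X)-\partial_{\psi_y}F(\tilde X)\big)\Big)\\&=E\Big(Z_y(\kappa_yN_y-\partial_{\psi_y}\kappa_y)\big(F(X)-F(\tilde X)\big)\Big).\end{aligned}$$
Here $N_y$ is a centered Gaussian function of the grid values, with variance at most $K/L_2$. By (4.5) for $U_{g+5}$, we have $|\partial_{\psi_y}\kappa_y|\le K/\sqrt{L_2}$.

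Join the old bridges $\zeta$ to the new ones $\zeta'$ by the Maurey–Pisier rotation $\zeta\cos\alpha+\zeta'\sin\alpha$, $0\le\alpha\le\pi/2$. Each intermediate path has the law of $X$ and the same grid values. Its derivative in $\alpha$ is independent of it, and has expected maximum norm at most $K\sqrt{jL_1}$. The last expectation is therefore bounded in absolute value by
$$KB\sqrt{jL_1}\;E\Big((|N_y|+L_2^{-1/2})\sum_{|t-y|\le2L_2}|m_t|\Big).$$
Sum over $y$, using (4.3) and $E\max_y|N_y|\le K\sqrt{j/L_2}$. The result is at most $Kj\Lambda^{-1/2}$ per group, and hence $O(j^{-2})$ per epoch. These errors are summable. ∎

**Lemma 4.6.** *Let $\beta$ be any positive nondecreasing sequence. Suppose that $|\frac d{d\theta}EF(X^\theta)|\le K$ for all $\theta$ and all test functions satisfying* (4.3). *Then some coupling gives $G_n-W(n)=O(\beta(n))$ w.p.1.*

*Proof.* By gluing, it suffices to couple $X^\theta$ and $X^{\theta'}$ when $K|\theta-\theta'|\le1/2$. Apply Kantorovich–Rubinstein duality, and mollification, to the metric
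$$\min\Big\{1,\ \max_{1\le t\le N}|x_t-x'_t|/\beta(t)\Big\}.$$
This gives a coupling in which the distance is less than one with probability at least $1/2$. Take a weak limit as $N\to\infty$. In the limit coupling, $|X^\theta_t-X_t^{\theta'}|\le\beta(t)$ for all $t$ with probability at least $1/2$.

Keep mass $1/2$ of the successful part. The two remaining marginals, once normalized, are absolutely continuous with respect to the original laws. By Kolmogorov's zero-one law, they agree with those laws on the tail $\sigma$-field of the steps. Proposition 2.2 couples each of them to its original law with a bounded difference of paths. Gluing shows that half of the remaining mass can again be coupled with error $O(\beta)$. Repeat, and add the resulting measures. ∎

Combining Lemmas 4.5 and 4.6 with (2.4), we have:

**Theorem 4.7.** *Assume* (A1)–(A4) *and $\Sigma(b)<\infty$. Then $S$ can be coupled with a standard Brownian motion so that*
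$$S_n-W(n)=O\big(b(n)\sqrt{\log\log n}\big)\quad\text{w.p.1}.$$

REMARK 4.8. Suppose, instead of $\Sigma(b)<\infty$, that for some $0\le\gamma<1/2$,
$$|D(t)-D(s)|\le Kt^\gamma\sqrt{t-s},\qquad s<t.\tag{4.6}$$
Then $G_n-W(n)=O(n^\gamma\log n)$ is attainable. Indeed, $w_\nu\le d_\nu\le Kp^\gamma$, so Lemma 4.4 handles the irregular sites. By (4.2), the Gaussian function $U=\sum_{\rm regular}Y_\nu\phi_\nu$ has $\operatorname{Var}U(t)\le Kt^{2\gamma}\log(t+2)$. Thus $E\sup_t|U(t)|/\beta(t)\le K$ for $\beta(t)=t^\gamma\log(t+2)$, and Lemmas 4.3 and 4.6 apply.

## 5. The estimator and the examples

Let $q_n$ minimize $\sum_{i\le n}(y_i-f(x_i,q))^2$ over a compact set $Q_{ad}$. We add one assumption.

**(A5)** The parameter is scalar, and $g=f(\cdot,q^*)$. The point $q^*$ is interior to $Q_{ad}$ and uniquely minimizes $\int(g-f(\cdot,q))^2d\mu$. The function $f$ and its first three derivatives in $q$ are jointly continuous.

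Put $t_n=v_1+\dots+v_n$ and $Q_n=\sigma^{-2}V^{1/2}n(q_n-q^*)$.

**Theorem 5.1.** *Assume* (A1)–(A5). *Suppose that, for some $\epsilon>0$, $b(n)n^{-\epsilon}$ is eventually nondecreasing and $b(n)n^{\epsilon-1}$ is eventually nonincreasing. Then Theorems 3.4 and 4.7 hold for $Q_n$ in place of $S_n$, with $\Sigma(b)$ computed from*
$$\tilde v_1=1,\qquad \tilde v_i=\frac{i(i-1)v_i}{t_{i-1}t_i}\quad(i\ge2).$$
*The constant $c$ may now also depend on $\epsilon$.*

*Proof.* By Theorem 2.1 of Yin and Fitzpatrick (1992), $e_n=q_n-q^*\to0$ w.p.1. By Kolmogorov's criterion, sums of the $\varepsilon_i$ with bounded deterministic weights are $O(\sqrt n\log n)$ w.p.1. Expanding the normal equation gives
$$\sigma^{-2}Vt_ne_n=V^{1/2}S_n+O(|e_n|\sqrt n\log n+ne_n^2).$$
Hence $e_n=O(n^{-1/2}\log n)$ and $Q_n=nS_n/t_n+O(\log^2n)$. By (2.4), it suffices to treat $Z_n=nG_n/t_n$.

Consider the Helmert transform
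$$(\mathcal Hx)_n=\sum_{i=2}^n\sqrt{i(i-1)}\Big(\frac{x_{i-1}}{i-1}-\frac{x_i}i\Big).$$
Since $\operatorname{Cov}(Z_m/m,Z_n/n)=1/t_{\max(m,n)}$, the process $\mathcal HZ$ is a Gaussian walk with step variances $\tilde v_i$, $i\ge2$. These are bounded above and away from zero. Likewise, $\mathcal HW$ has independent standard steps for $i\geq2$.

On sequences with $x_n=o(n)$, the transform is inverted by
$$x_n=n\sum_{i>n}\frac{(\mathcal Hx)_i-(\mathcal Hx)_{i-1}}{\sqrt{i(i-1)}}.$$
The growth assumptions give $\sum_{i\le n}b(i)/i+n\sum_{i>n}b(i)/i^2\le K_\epsilon b(n)$ for large $n$. Summation by parts then shows that $\limsup|x_n|/b(n)$ and $\limsup|(\mathcal Hx)_n|/b(n)$ are comparable. The same holds with $b(n)\sqrt{\log\log n}$ in place of $b(n)$. Apply this to $x=Z-W$, and use the Gaussian forms of the two theorems for $\mathcal HZ$. ∎

We return to the model of Section 1, where $\dot f(x)=x(1-x)/2$. On $[1/8,1/2]$, the function $\dot f(x)^2/\dot f(1/4)^2$ is increasing, and its range contains $[1/2,3/2]$. So every sequence $v_i\in[1/2,3/2]$ with $n^{-1}\sum_{i\le n}|v_i-1|\to0$ comes from a design with $\mu=\delta_{1/4}$.

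*Verification of Example 1.* Take $b(n)=n^\gamma$, with $0<\gamma<1/2$. Regular sites of epoch $j$ have $d_\nu\ge c2^{k/2}/j$. Those at the lowest level with $2^k\ge Kj^22^{2\gamma j}$ satisfy $d_\nu\ge b(p)$. They contribute at least $c2^{(1-2\gamma)j}j^{-4}$ to $\Sigma(b)$. Apply Theorem 3.4, for every such $\gamma$. A Brownian motion of variance other than one is excluded because $S_n/\sqrt n\Rightarrow N(0,1)$.

*Verification of Example 2.* For almost every design, Hoeffding's inequality and the Borel–Cantelli lemma give
$$|D(t)-D(s)|\le K\sqrt{(t-s)\log(t+2)},\qquad s<t.$$
Hence $d_\nu$ and $h_\nu$ are $O(\log^{3/2}p)$, and $\Sigma(n^\gamma)<\infty$ for $0<\gamma<1/2$. Apply Theorem 4.7.

*Verification of Example 3.* For large $j$, put
$$d=2^{\lfloor\gamma j\rfloor+1},\qquad L_i=16^id^2,\qquad m=\lfloor(1-2\gamma)j/8\rfloor.$$
Tile $(2^j,2^{j+1}]$ by *clusters* of rank $m$ and length $L_m$. In a cluster of rank $i\ge1$, the first and last sixteenths are clusters of rank $i-1$, and the middle part is a *piece* of rank $i$. Clusters of rank zero are pieces of rank zero.

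On a piece of rank $i$, set $|v_t-1|=4^{-i}/2$. For small $j$, set $v_t=1$. The two designs differ only in the signs of $v_t-1$:

- In the first, the sign is constant on each cluster of rank $m$, and alternates between these clusters.
- In the second, it is positive on the first half of each piece and negative on the second half.

Call $\sum|v_t-1|$ the mass of a set. By induction, a cluster of rank $i$ has mass at most $4^id^2$. Its piece of rank $i$ has mass at least $\frac7{16}4^id^2$. In particular, the averages of $|v_t-1|$ tend to zero.

For an interval $I$, let $M(I)$ be the largest mass of its intersection with a piece. In both designs, $\operatorname{osc}_ID$ is comparable to $M(I)$. For the second design, this holds because $D$ is a nonnegative tent on each piece. For the first, the lower bound is immediate. For the upper bound, complete pairs of rank-$m$ clusters cancel. Within a rank-$m$ cluster, a run of whole pieces of maximal rank $i$ lies in one cluster of rank $i$, so its mass is at most $KM(I)$.

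An interval of length $L$ meets a piece of rank $i$ in mass at most
$$d\min(L,L_i)/\sqrt{L_i}\le d\sqrt L.\tag{5.1}$$
So both designs satisfy (4.6).

In the first design, take the right ends of the rank-zero clusters inside one cluster of rank $m$. They form a tree whose weights are all at least $7d/16$, so its order is at least $7dm/16$. Let $b(n)=c'n^\gamma\log(n+2)$, with $c'$ small. For large $j$, all sites of epoch $j$ with $2^k=L_m$ are regular and have $h_\nu>b(p)$. They contribute at least $2^jb(2^j)^2/L_m^2\ge cj^2$ to $\Sigma(b)$. By Theorem 3.4 and Remark 4.8, the error $O(n^\gamma\log n)$ is attainable and $o(n^\gamma\log n)$ is not.

In the second design, let $a(t,L)=d\min(L,L_i)/\sqrt{LL_i}$, where $d$ and $L_i$ belong to the piece containing $t$. Put $a=0$ outside the pieces. The tent shape and (5.1) give
$$|D(t)-D(s)|\le\sqrt L\max\{a(s,L),a(t,L)\},\qquad |t-s|\le L.$$
Consequently, every tree $T$ with more than one point has a part $T_i$ on which $a(\cdot,\operatorname{diam}T)\ge\omega(T)$ throughout. Follow such parts down to a point $t$. The diameters at least halve at each step, so $\operatorname{ord}T\le Kd$, with the value of $d$ at $t$.

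Thus $h_\nu$ and $d_\nu$ are at most $Kp^\gamma$. It follows that $\Sigma(b)<\infty$ for $b(n)=Cn^\gamma\sqrt{\log(n+2)}$ with $C$ large, and Theorem 4.7 gives the error $O(n^\gamma\sqrt{\log n\,\log\log n})$. The two designs have comparable $d_\nu$ at every site, but their best rates differ.

## REFERENCES

Berkes, I., and W. Philipp (1979). Approximation theorems for independent and weakly dependent random vectors. *Ann. Probab.*, **7**, 29–54.

Bonnerjee, S., S. Karmakar, and W.B. Wu (2024). Gaussian approximation for non-stationary time series with optimal rate and explicit construction. arXiv:2408.02913.

Goldstein, S. (1979). Maximal coupling. *Z. Wahrsch. Verw. Gebiete*, **46**, 193–204.

Komlós, J., P. Major, and G. Tusnády (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete*, **34**, 33–58.

Konakov, V., D. Kucher, and E. Mammen (2026). Strong invariance principles for diffusions, Markov chains and their perturbations. arXiv:2606.11142.

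Li, X., and W.B. Wu (2026). Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes. arXiv:2612.25775.

Sakhanenko, A.I. (1985). Estimates in an invariance principle. *Trudy Inst. Mat. (Novosibirsk)*, **5**, 27–44 (in Russian).

Strahler, A.N. (1952). Hypsometric (area-altitude) analysis of erosional topography. *Bull. Geol. Soc. Amer.*, **63**, 1117–1142.

Yin, G., and B.G. Fitzpatrick (1992). On invariance principles for distributed parameter identification algorithms. *Informatica*, **3**, 98–118.
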